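# The convex hull barrier in distribution-free regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be an unknown probability measure on $[0,1]^d\times[-1,1]$ whose marginal is arbitrary and whose regression function lies in a prior $\Theta$. We ask what least squares can achieve from $m$ samples with a convex penalty or a convex hypothesis space that is fixed before the data are seen. Suppose that $\Theta$ is symmetric, contains $0$, is uniformly bounded by $1/4$, is bounded in some $\mathrm{Lip}\,\alpha$, and that its elements have a common zero. We prove that the best root mean square error of such estimators is, up to logarithms, the minimax error of the *convex hull* of $\Theta$.

For Besov balls with $p<1$ and $s>d/p$ we also allow tuning and model selection. We determine, up to logarithms and for every $N$, the best error obtainable by selecting from $N$ convex regularization paths. The optimal rate requires $\ln N$ to be at least $m^{d/(2s+d)}$, up to logarithms. Finally, on the wavelet approximation classes, one untuned convex penalty can be optimal up to logarithms on an interval of orders $r$ if and only if that interval lies in $(0,1/2]$.

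## 1 Introduction

DeVore, Kerkyacharian, Picard and Temlyakov [9] studied which rates of estimation are possible under a given prior when nothing is known about the distribution of the inputs, and which hypothesis spaces attain them. Their simplest estimators minimize the empirical risk over one convex set, as in Cucker and Smale [8]. To treat nonlinear approximation classes they search through exponentially many convex sets. To treat many priors at once they use a nonconvex penalty. They also raise the possibility that their use of the uniform norm, which removes the unknown marginal from the analysis, is wasteful.

We shall show that these features are forced. The reason is a general limitation of convex regularization that appears when the marginal is unknown.

### 1.1 The learning problem

Let $X=[0,1]^d$, $Y=[-1,1]$ and $m\ge2$. The sample $\mathbf z=((x_i,y_i))_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times Y$, with marginal $\rho_X$ and regression function $f_\rho(x)=E(y\mid x)$. We write $\|\cdot\|$ for the norm of $L_2(\rho_X)$, $\|\cdot\|_\mu$ for that of $L_2(\mu)$, and $\|\cdot\|_C$ for the uniform norm. We also put
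$$\|g\|_m^2=\frac1m\sum_{i=1}^m g(x_i)^2,\qquad \mathcal E_{\mathbf z}(g)=\frac1m\sum_{i=1}^m(g(x_i)-y_i)^2 .$$

A *prior* is a nonempty set $\Theta$ of continuous functions with $\|f\|_C\le1/4$. It is *symmetric* if $\Theta=-\Theta$, and *balanced* if $a\Theta\subset\Theta$ for $|a|\le1$. The *error on $\Theta$* of a measurable estimator $f_{\mathbf z}$ is
$$\sup_{\rho:\,f_\rho\in\Theta}\big(E\|f_{\mathbf z}-f_\rho\|^2\big)^{1/2},$$
and $e_m(\Theta)$ is its infimum over all estimators. As in [9], a bound that is optimal up to a power of $\ln m$ is called *semi-optimal*. The letters $c,C$ denote positive constants whose values may change.

### 1.2 Convex estimators

A *convex penalty* is a convex map $\Phi\not\equiv\infty$ from the bounded Borel functions on $X$ to $[0,\infty]$. An associated estimator is any choice of
$$f_{\mathbf z}\in\arg\min_g\{\mathcal E_{\mathbf z}(g)+\Phi(g)\},\tag{1.1}$$
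where the minimum is assumed to be attained. The penalty may depend on $\Theta$ and $m$, but not on $\rho$ or $\mathbf z$. Taking $\Phi=0$ on a convex set and $\Phi=\infty$ elsewhere gives least squares over that set. We denote by $p_m(\Theta)$ the infimum of the errors on $\Theta$ of all estimators (1.1).

In practice the strength of the penalty is chosen from the data. To cover this, call a family of convex sets a *chain* if it is totally ordered by inclusion. Given $N$ chains, consider the estimators with the following property: for each $\mathbf z$ there is a member $\mathcal H(\mathbf z)$ of one of the chains such that $f_{\mathbf z}$ minimizes $\mathcal E_{\mathbf z}$ over $\mathcal H(\mathbf z)$. Let $c_m(\Theta,N)$ be the infimum of their errors on $\Theta$, over all choices of $N$ chains and all selection rules.

A minimizer of $\mathcal E_{\mathbf z}+\lambda\Phi$ also minimizes $\mathcal E_{\mathbf z}$ over $\{g:\Phi(g)\le\Phi(f_{\mathbf z})\}$. One chain therefore contains a whole regularization path, such as that of a kernel, total variation or Lasso estimator. In particular,
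$$e_m(\Theta)\le c_m(\Theta,N)\le c_m(\Theta,1)\le p_m(\Theta).$$

### 1.3 The results of this paper

Our main result is Theorem 4.2. Let $\Theta$ be symmetric, contain $0$ and be bounded in some $\mathrm{Lip}\,\alpha$, and suppose that its elements vanish at a common point. Then
$$c\,(\ln m)^{-3/2}\,e_m(\operatorname{conv}\Theta)\le p_m(\Theta)\le C\,(\ln m)\,e_m(\operatorname{conv}\Theta).\tag{1.2}$$
Thus a fixed convex penalty gains at most a logarithmic factor from any structure of $\Theta$ that its convex hull lacks. If $\Theta$ consists of two disjointly supported balanced parts of comparable size, the same is true with arbitrary tuning.

The lower bound has two steps. The first is an inverse theorem (Theorem 3.2). The marginal may give very little mass to the region where $f$ is nonzero, so an estimator that learns $f$ for every marginal must assign a small penalty to some approximant of $f$. By convexity this passes to $\operatorname{conv}\Theta$. In the second step we choose a marginal for which these approximants fit pure noise.

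Next let $\Theta$ be a ball of $B^s_q(L_p(X))$ with $0<p<1$ and $s>d/p$. Put
$$r=s/d,\qquad r'=r+1-1/p,\qquad\text{so that}\quad 1<r'<r .\tag{1.3}$$
Theorem 4.3 shows that, up to a power of $\ln m$ and for all $N\ge1$,
$$c_m(\Theta,N)\approx m^{-\frac r{2r+1}}+m^{-\frac{r'}{2r'+1}}(\ln 2N)^{-\frac{r-r'}{2r'+1}}.\tag{1.4}$$
The lower bound has no logarithmic loss. Near the embedding line $s=d/p$, polynomially many regularization paths therefore give an exponent close to $1/3$, however large $s$ is. The estimator of [9, §4.2] uses $n^{an}$ convex sets with $n=(m/\ln m)^{1/(2r+1)}$. By (1.4), the logarithm of this number can be reduced by at most logarithmic factors without losing semi-optimality.

Finally, Theorem 4.4 treats the classes of approximation order $r$. One convex penalty is optimal for all $r<1/2$ and semi-optimal for $r=1/2$. For wavelet classes with $r>1/2$, a convex penalty that is semi-optimal at order $r$ cannot have a better exponent even when $f_\rho=0$.

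### 1.4 Earlier work

For *linear* estimators it is classical that a prior can be replaced by a suitable hull; see Donoho, Liu and MacGibbon [11] and Hayakawa and Suzuki [14]. That argument uses convexity of the risk as a function of the target, which fails for (1.1). Indeed, on an equispaced design, soft thresholding arises from a convex penalty and is semi-optimal on nonconvex Besov balls [10].

The closest lower bounds concern sparse regression and aggregation. Zhang, Wainwright and Jordan [22] obtain slow rates for local minimizers with coordinate-separable penalties, which need not be convex. Lecué and Mendelson [16] show that least squares over the convex hull is suboptimal for model selection. Bellec [3] describes a trade-off between bias and fitted noise for convex penalties in fixed design, and our two steps are analogous to the two sides of that trade-off. Celentano and Montanari [6] find gaps between convex penalties and Bayes estimators for Gaussian designs. Suboptimality of least squares over the prior itself is studied in [4, 7, 15].

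Our lower bounds apply to all convex penalties on a function space, with no separability or symmetry, and (1.2) identifies the resulting rate for general priors.

## 2 Priors and their cube widths

### 2.1 Cube widths

Let $K$ be a convex symmetric prior. Its *cube width* $\kappa_n(K)$ is the supremum of those $t\ge0$ for which there is a set $Q$ of $n$ points such that every function $Q\to[-t,t]$ is the restriction of an element of $K$. Put
$$\eta_m(K)=\max_{1\le n\le m}\min\{\kappa_n(K),\sqrt{n/m}\}.$$
The next two lemmas restate standard facts in this notation.

**Lemma 2.1** *We have $e_m(K)\ge c\,\eta_m(K)$, with $c$ absolute.*

**Proof:** Take $Q$ and $t$ as above, and put $\theta=\min\{t,\sqrt{n/m}\}$. Use the uniform marginal on $Q$ and labels $\pm1$ whose means are $\pm\theta/4$. Two sign patterns that differ at one point give sample distributions with Kullback-Leibler information at most $1/3$, by [9, Lemma 3.2]. Assouad's lemma [21, Theorem 2.12] gives $e_m(K)\ge c\theta$. □

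**Lemma 2.2** *Let $K$ be bounded in $\mathrm{Lip}\,\alpha$ for some $0<\alpha\le1$, and let $\eta=\eta_m(K)\ge m^{-1/2}$. Then $K$ contains a $C\eta$-net $\mathcal N$ for the uniform norm with $\ln\#\mathcal N\le Cm\eta^2\ln^2m$. The constants depend only on $d$, $\alpha$ and the Lipschitz bound.*

**Proof:** A class $\gamma$-shatters $Q$ if there is a function $b$ on $Q$ such that, for every $v\in\{\pm1\}^Q$, some member $h_v$ satisfies $v(h_v-b)\ge\gamma$ on $Q$. We use the theorem of Alon, Ben-David, Cesa-Bianchi and Haussler ([1]; see [2, Theorem 12.8]) in the following form. Suppose that a class of functions from an $M$-point set to $[-1,1]$ does not $\gamma$-shatter $n+1$ points, where $n\ge1$ and $\gamma\le1$. Then it has a $C\gamma$-net in the maximum norm whose cardinality has logarithm at most $Cn\ln^2(2M/\gamma)$.

If $K$ $\gamma$-shatters $Q$, the functions $(h_v-h_{-v})/2\in K$ do so with $b=0$. Comparing support functions shows that their convex hull, restricted to $Q$, contains $[-\gamma,\gamma]^Q$.

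For $n=\lfloor m\eta^2\rfloor$ we have $\kappa_{n+1}(K)\le\eta$. So $K$ does not $2\eta$-shatter $n+1$ points. Apply the quoted theorem on a grid of $M\le Cm^{d/\alpha}$ points, on each cell of which the elements of $K$ vary by at most $m^{-1/2}$. Moving the centers into $K$ at most doubles the radius. □

### 2.2 Wavelets and Besov balls

We use a sufficiently smooth, compactly supported wavelet basis $(\psi_\lambda)$ on $X$, as in [9, §2.2], normalized by $\|\psi_\lambda\|_C=1$. Level $j$ has at most $C2^{jd}$ members, and their supports have bounded overlap. For each $n$, some level with $2^{jd}\le Cn$ contains $n$ wavelets with disjoint supports in the interior of $X$.

Let $a_j$ be the vector of coefficients of $f$ at level $j$. For $s>d/p$, the quasi-norm of $B^s_q(L_p(X))$ is equivalent to
$$\big\|\big(2^{j(s-d/p)}\|a_j\|_{\ell_p}\big)_j\big\|_{\ell_q}.\tag{2.1}$$
Our Besov balls are centered at $0$ and have a fixed radius small enough to make them priors.

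## 3 Lower bounds

### 3.1 Fitting noise on a finite set

A *test measure with noise set $Q$* is a finitely supported $\rho$ such that every point of $Q$ has positive mass, $y$ is a fair sign when $x\in Q$, and $y=f_\rho(x)$ when $x\notin Q$. In particular, $f_\rho=0$ on $Q$. Define
$$S(x)=\frac1m\sum_{i:\,x_i=x}y_i\quad(x\in Q),\qquad \langle S,g\rangle=\sum_{x\in Q}S(x)g(x),\qquad W^2=\sum_{x\in Q}\frac{S(x)^2}{\rho_X(x)},$$
and put $S=0$ off $Q$. For every function $g$,
$$\mathcal E_{\mathbf z}(f_\rho)-\mathcal E_{\mathbf z}(g)=2\langle S,g\rangle-\|g-f_\rho\|_m^2,\qquad |\langle S,g\rangle|\le W\|g\chi_Q\|,\qquad EW^2=\frac{\#Q}m.\tag{3.1}$$

Suppose that $x\in Q$ and $a:=m\rho_X(x)\ge1/2$. Then $mS(x)$ has second moment $a$ and fourth moment at most $a+3a^2\le5a^2$. Hölder's inequality gives
$$E|S(x)|\ge\sqrt{\rho_X(x)/(5m)}.\tag{3.2}$$

We fix $c_0=10^{-4}$, and we extend sign vectors $v\in\{\pm1\}^Q$ by zero off $Q$.

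**Lemma 3.1** *Let $\rho$ be a test measure whose noise set has $n\le m$ points, each of mass at least $1/(2n)$. Let $\sigma=\sqrt{n/m}$ and $0<u\le c_0\sigma$. For each $v\in\{\pm1\}^Q$, let $g_v$ be a fixed function with*
$$\|g_v-f_\rho-uv\|\le c_0u .$$
*Then, with probability at least $1/128$, there is a $v$ such that*
$$\mathcal E_{\mathbf z}(g_v)\le\mathcal E_{\mathbf z}(g)-u\sigma/8\qquad\text{whenever }\|g-f_\rho\|\le c_0u .$$

**Proof:** Put $T=\sum_x|S(x)|$. By (3.1) and (3.2), $T\le W$ and $ET\ge\sigma/4$. The Paley-Zygmund inequality gives $T\ge\sigma/8$ with probability at least $1/64$.

Let $v$ be the sign of $S$ on $Q$, with ties decided by independent fair coins. Conditionally on $x_1,\dots,x_m$ it is uniformly distributed, so it is independent of these points. Hence
$$E\|g_v-f_\rho\|_m^2=E\|g_v-f_\rho\|^2\le4u^2 .$$
By Markov's inequ, with probability at least $1/64-2/256$ we have at once
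$$T\ge\sigma/8,\qquad W\le16\sigma,\qquad\|g_v-f_\rho\|_m^2\le1024u^2 .$$
For $g$ as in the statement, (3.1) then gives
$$\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(g_v)\ge2uT-4Wc_0u-1024u^2\ge(1/4-1088c_0)u\sigma\ge u\sigma/8.\qquad\square$$

### 3.2 An inverse theorem

The analyses in [20] and [9, §4.3] describe the bias through a K-functional, and [9] takes that functional in the uniform norm. The next theorem shows that a bound of this kind is necessary. Fix $x_0\in X$ and put
$$\Phi_*=\inf_g\{g(x_0)^2+\Phi(g)\},\qquad L=\ln m+4 .$$
In the usual case $\Phi(0)=0$, we have $\Phi_*=0$.

**Theorem 3.2** *Let $f$ be continuous, with $\|f\|_C\le1$ and $f(x_0)=0$. Suppose that an estimator (1.1) satisfies $E\|f_{\mathbf z}-f\|^2\le R^2$ for every marginal when the labels are $y_i=f(x_i)$.*

*(i) For every finitely supported probability measure $\mu$ there is a $g$ with*
$$\|g-f\|_\mu^2\le2R^2,\qquad\Phi(g)\le\Phi_*+LR^2 .$$

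*(ii) If $\Phi=\infty$ outside $C(X)$, then*
$$\inf_g\{\|f-g\|_C^2+\Phi(g)\}\le\Phi_*+(L+2)R^2 .$$

**Proof:** Let $V(x_1,\dots,x_m)$ be the minimum value in (1.1) for the labels $f(x_i)$. This function is bounded and symmetric, and in case (ii) it is upper semicontinuous. Let $\mu$ be finitely supported in case (i) and arbitrary in case (ii). Put
$$\mu_w=w\mu+(1-w)\delta_{x_0},\qquad F(w)=\int V\,d\mu_w^m .$$
Then $F$ is a polynomial, $F(0)=\Phi_*$, and
$$F'(w)=m\iint\big(V(\mathbf x',x)-V(\mathbf x',x_0)\big)\,d\mu(x)\,d\mu_w^{m-1}(\mathbf x').$$
Use the minimizer for $(\mathbf x',x_0)$ as a competitor for $(\mathbf x',x)$. This gives
$$F'(w)\le\int\|f_{\mathbf z}-f\|_\mu^2\;d\big(\mu_w^{m-1}\otimes\delta_{x_0}\big).\tag{3.3}$$

The measure in (3.3) is at most $(1-w)^{-1}\mu_w^m$, and $\|\cdot\|_\mu^2\le w^{-1}\|\cdot\|_{\mu_w}^2$. Therefore
$$F'(w)\le\frac{R^2}{w(1-w)},\qquad 0<w<1 .$$
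For $w\le1/m$, the measure in (3.3) is also at most $(1-1/m)^{-m}\mu_{1/m}^m\le4\mu_{1/m}^m$, so $F'(w)\le4mR^2$. Integrating over $[0,1/m]$ and $[1/m,1/2]$ gives $F(1/2)\le\Phi_*+LR^2$.

Under the marginal $\mu_{1/2}$ we thus have
$$E\Phi(f_{\mathbf z})\le\Phi_*+LR^2,\qquad E\|f_{\mathbf z}-f\|_\mu^2\le2R^2.\tag{3.4}$$
In case (i), $g=Ef_{\mathbf z}$ is a finite convex combination, and Jensen's inequality finishes the proof.

In case (ii), (3.4) bounds $\inf_g\{\|f-g\|_\mu^2+\Phi(g)\}$ for every $\mu$. The expression in braces is convex in $g$ on $\{\Phi<\infty\}$. It is affine and weak-* continuous in $\mu$, which ranges over a compact convex set. By the minimax theorem [12] we may interchange $\sup_\mu$ and $\inf_g$, and the supremum over $\mu$ produces the uniform norm. □

### 3.3 Lower bounds for one penalty

**Theorem 3.3** *There is an absolute $c_1>0$ with the following property. Let $\Theta$ be a symmetric prior whose elements vanish at $x_0$, and let $K=\operatorname{conv}\Theta$. Let an estimator (1.1) have error $a$ on $\Theta$ and error $b$ on $\{0\}$. Let $n\le m$, $0<t<\kappa_n(K)$ and $\theta=\min\{t,\sqrt{n/m}\}$. Then*
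$$La^2\le c_1t\theta\quad\Longrightarrow\quad Lb^2\ge c_1\theta^2.\tag{3.5}$$
*In particular, if $0\in\Theta$, then $p_m(\Theta)\ge c\,\eta_m(K)/\sqrt{\ln m}$.*

**Proof:** Suppose that $La^2\le c_1t\theta$ and $Lb^2<c_1\theta^2$. Choose a set $Q$ of $n$ points and functions $h_v\in K$ with $h_v=tv$ on $Q$. Necessarily $x_0\notin Q$. Let $\rho$ be the test measure with $f_\rho=0$, noise set $Q$, mass $1/2$ at $x_0$, and mass $1/(2n)$ at each point of $Q$.

Apply Theorem 3.2(i) with $\mu=\rho_X$ to the elements of $\Theta$, and take convex combinations. This gives functions $\tilde h_v$ with
$$\|\tilde h_v-h_v\|\le\sqrt2\,a,\qquad\Phi(\tilde h_v)\le\Phi_*+La^2 .$$
Applied to $f=0$, the same theorem gives a function $g_0$ with $\|g_0\|\le\sqrt2\,b$ and $\Phi(g_0)\le\Phi_*+Lb^2$.

Put $\sigma=\sqrt{n/m}$, $u=c_0\theta$, $\tau=u/t$ and $g_v=\tau\tilde h_v+(1-\tau)g_0$. If $c_1$ is small enough, then
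$$\|g_v-uv\|\le\sqrt{2c_1}\,(u+\theta)\le c_0u,\qquad \Phi(g_v)-\Phi_*\le c_1(u\theta+\theta^2)\le u\sigma/20 .$$
On the other hand, every $g$ with $\|g\|\le c_0u$ satisfies
$$\Phi(g)\ge\Phi_*-g(x_0)^2\ge\Phi_*-2c_0^2u^2\ge\Phi_*-u\sigma/20 .$$
On the event of Lemma 3.1, no such $g$ can be a minimizer in (1.1). Hence $b^2\ge c_0^4\theta^2/128$, which is a contradiction for small $c_1$.

If $0\in\Theta$, then $b\le a$. So $La^2\ge c_1\theta^2$ whether or not the hypothesis of (3.5) holds. Optimizing over $n$ and $t$ proves the last assertion. □

### 3.4 Lower bounds for a tuned penalty

When the penalty is tuned, both steps of the argument must take place under a single measure. We put the signal in one part of the domain and the noise in another.

**Theorem 3.4** *Let $\Theta_1,\Theta_2$ be balanced priors, both different from $\{0\}$, such that $f_1f_2=0$ for all $f_1\in\Theta_1$ and $f_2\in\Theta_2$. Put $\eta=\min_i\eta_m(\operatorname{conv}\Theta_i)$. Then, with $c$ absolute,*
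$$c_m(\Theta_1\cup\Theta_2,1)\ge c\,\eta/\ln(1/\eta).$$

**Proof:** Put $t=\eta/2$. For $i=1,2$, choose a set $Q_i$ of $n_i\le m$ points with $\sqrt{n_i/m}\ge t$, and a finite set $F_i\subset\Theta_i$ containing $0$, such that $\operatorname{conv}F_i$ interpolates all of $[-t,t]^{Q_i}$. The elements of $\Theta_i$ vanish on $Q_{3-i}$, so $Q_1$ and $Q_2$ are disjoint. Let $\mu_i$ be the uniform probability measure on $Q_i$. Set
$$J=\lceil C\ln(1/\eta)\rceil,\qquad u=\frac{c_0t}{4J},\qquad\epsilon=\frac{c_0u}2,\qquad s_j=\frac12+\frac j{2J},$$
with $C$ large enough that $2^J\epsilon\ge1$.

*Choice of the target.* Fix a chain. For $f\in F_i$, say that a member $\mathcal H$ of the chain *reaches* $(i,f,j)$ if it contains a $g$ with
$$\|g-s_jf\|_{\mu_i}\le2^j\epsilon,\qquad\|g\|_{\mu_{3-i}}\le\epsilon .$$
The members that reach a given triple form an upper segment of the chain, and such segments are nested. Among the finitely many triples with $0\le j<J$, choose one whose segment is smallest. By symmetry we may write it as $(1,f,j)$.

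A set that reaches this triple reaches all triples with last index below $J$. It also reaches those with last index $J$, because a function that serves for $(i,0,0)$ serves for every $(i,f',J)$.

Let $\rho$ be the test measure with noise set $Q_2$ and
$$f_\rho=s_jf,\qquad\rho_X=w\mu_1+(1-w)\mu_2,\qquad w=4^{-j}/2 .$$
Let $G$ be the set of samples for which $\|f_{\mathbf z}-f_\rho\|^2\le\epsilon^2/2$. It suffices to show that $G$ has probability at most $127/128$, and we may assume that $G$ is nonempty.

For $\mathbf z\in G$, the set $\mathcal H(\mathbf z)$ reaches $(1,f,j)$. There are only finitely many samples, so these sets have a smallest member $\mathcal H_*$.

*Construction of competitors.* Put $\tau=1-s_j/s_{j+1}\ge1/(2J)$. Since $2u/\tau\le t$, there are functions $h_v\in\operatorname{conv}F_2$ equal to $(2u/\tau)v$ on $Q_2$. By the reaching property and convexity, $\mathcal H_*$ contains functions $g'$ and $\tilde h_v$ with
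$$\|g'-s_{j+1}f\|_{\mu_1}\le2^{j+1}\epsilon,\quad\|g'\|_{\mu_2}\le\epsilon,\qquad\|\tilde h_v-h_v/2\|_{\mu_2}\le\epsilon,\quad\|\tilde h_v\|_{\mu_1}\le\epsilon .$$
Then $g_v=(1-\tau)g'+\tau\tilde h_v$ lies in $\mathcal H_*$, and
$$\|g_v-f_\rho-uv\|^2\le w4^{j+1}\epsilon^2+\epsilon^2=3\epsilon^2\le(c_0u)^2 .$$
For $\mathbf z\in G$ we have $\|f_{\mathbf z}-f_\rho\|\le c_0u$, and $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(g_v)$ for all $v$. Thus $G$ is disjoint from the event of Lemma 3.1. □

**Example:** Let $d=1$ and $r>1/2$. Let $\Theta$ consist of the functions
$$a\,(\ln(j+2))^{-r}\sin(2\pi jx)\,\chi_I(x),\qquad|a|\le1/4,\quad j\ge1,$$
where $I$ is either half of $[0,1]$. This prior has uniform $\epsilon$-nets of logarithmic size $C\epsilon^{-1/r}$. Least squares over a net therefore gives $e_m(\Theta)\le Cm^{-r/(2r+1)}$.

On $n$ equally spaced interior points of $I$, the first $n$ sines are orthogonal. They interpolate any values bounded by $t$ with coefficients of $\ell_1$ norm at most $t\sqrt{2n}$. Taking $n=\lceil\sqrt m\rceil$ in Theorem 3.4 gives
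$$c_m(\Theta,1)\ge c\,m^{-1/4}(\ln m)^{-r-1}.$$
So no polynomial entropy bound, however strong, guarantees that some convex regularization path has an exponent better than $1/4$.

### 3.5 Lower bounds for many chains

Let $P$ be a set of $n=kB$ points, divided into $k$ blocks of size $B$. A *transversal* is a set $I$ containing one point from each block. A *pattern* is a pair $(I,v)$ with $v\in\{\pm1\}^I$.

Call a set of patterns *rich* if it has the form $\{(I,v):I\in\mathcal I,\ v\in\Sigma_I\}$, with $\mathcal I$ nonempty, and satisfies two conditions:

- All $I\in\mathcal I$ contain a common set $D$ with $\#D\le k/16$. Each point outside $D$ lies in at most a fraction $2/B$ of the members of $\mathcal I$.
- Each $\Sigma_I$ realizes all sign vectors on some $T_I\subset I$ with $\#T_I\ge k/4$.

The next lemma combines the Sauer-Shelah lemma with a density increment argument familiar from communication complexity [13].

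**Lemma 3.5** *Every set of patterns of density at least $2^{1-k/16}$ contains a rich set.*

**Proof:** Put $\delta=2^{-k/16}$. For at least a fraction $\delta$ of the transversals, the signs that occur with them have density at least $\delta$. Keep these transversals. Since
$$\sum_{i<k/4}\binom ki\le2^ke^{-k/8}<2^k\delta,$$
the Sauer-Shelah lemma provides the sets $T_I$.

Start with $D$ empty. If a point outside $D$ lies in more than a fraction $2/B$ of the remaining transversals, add it to $D$ and discard the transversals that miss it. Each step more than doubles the density of the remaining family among all transversals containing $D$. There are therefore at most $k/16$ steps. □

**Theorem 3.6** *Let $B\ge32$, $k\ge2000\ln(2N)$, $n=kB$ and $m\ge3nB\ln(8n)$. Suppose that for every pattern $(I,v)$ the prior $\Theta$ contains a function $f_{I,v}$ equal to $tv$ on $I$ and to $0$ on $P\setminus I$. If*
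$$0<u:=t/B\le\sigma/2000,\qquad\sigma:=\sqrt{n/m},$$
*then $c_m(\Theta,N)\ge u/1500$.*

**Proof:** Let $\mu_I$ give mass $1/(nB)$ to each point of $I$, and mass $(1+1/B)/n$ to each other point of $P$. This is a probability measure, and $\|f_{I,v}\|_{\mu_I}=u$. Put $\epsilon=u/1000$. Say that a set *reaches* $(I,v)$ if it contains a $g$ with $\|g-f_{I,v}\|_{\mu_I}\le\epsilon$.

*Choice of the target.* Fix $N$ chains. For chain $j$, say that one pattern precedes another if every member of the chain that reaches the second also reaches the first. This is a total preorder. Call a pattern *$j$-late* if it belongs to a rich set all of whose members precede it.

Every rich set has a last element, and that element is $j$-late. By Lemma 3.5, the patterns that are not $j$-late have density less than $2^{1-k/16}\le1/N$. Hence some pattern $(I,v)$ is $j$-late for every $j$.

Fix this pattern and corresponding rich sets, with families of transversals $\mathcal I_j$ and common sets $D_j\subset I$. Let $\rho$ be the test measure with $f_\rho=f_{I,v}$, marginal $\mu_I$ and noise set $P\setminus I$.

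*An averaging inequality.* Let $\mathrm{Av}$ denote the average over $I'\in\mathcal I_j$. For arbitrary functions $e_{I'}$, we claim that
$$\|\mathrm{Av}\,e_{I'}\|\le3\max_{I'}\|e_{I'}\|_{\mu_{I'}}.\tag{3.6}$$
By the Cauchy-Schwarz inequality,
$$\mu_I(x)\big(\mathrm{Av}\,e_{I'}(x)\big)^2\le\mathrm{Av}\Big(\frac{\mu_I(x)}{\mu_{I'}(x)}\Big)\cdot\mathrm{Av}\big(\mu_{I'}(x)e_{I'}(x)^2\big).$$
The first factor on the right equals $1$ on $D_j$. Elsewhere it is at most $(2/n)\big(n+(2/B)nB\big)=6$. Summing over $x$ proves (3.6).

*Correlation with the noise.* Given the sample, choose for each $I'\in\mathcal I_j$ a sign vector $v'\in\Sigma_{I'}$ that maximizes $\sum_{x\in I'}v'(x)S(x)$. Put
$$h_j=\mathrm{Av}\,f_{I',v'},\qquad Z_j=\langle S,h_j\rangle .$$
By (3.6), $\|h_j\|\le3u$.

To bound $EZ_j$ from below, consider instead a choice of $v'$ that matches the signs of $S$ on $T_{I'}\setminus I$ and depends only on those signs. Every other noise point then contributes zero in expectation, because reversing all labels at that point preserves both the distribution and the choice. Moreover,
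$$\mathrm{Av}\,\#(T_{I'}\setminus I)\ge k/4-k/16-2k/B\ge k/8 .$$
So (3.2) gives
$$EZ_j\ge\frac{tk}{24\sqrt{nm}}=\frac{u\sigma}{24}.$$

Since $S$ vanishes on $D_j$, changing one sample point changes $Z_j$ by at most $t(2/B)(2/m)=4u/m$. The bounded differences inequality [5] gives
$$\rho^m\{Z_j<u\sigma/48\}\le e^{-n/18432}\le1/(8N).$$

By Chernoff's inequality and the assumption on $m$, with probability at least $7/8$ no point of $P$ occurs more than twice its expected number of times. By (3.1), $W\le2\sigma$ with probability at least $3/4$. Thus, with probability at least $1/2$,
$$\min_jZ_j\ge u\sigma/48,\qquad W\le2\sigma,\qquad\|\cdot\|_m^2\le2\|\cdot\|^2.\tag{3.7}$$

*Conclusion.* Suppose that (3.7) holds and that $\|f_{\mathbf z}-f_\rho\|\le\epsilon$. Let $\mathcal H(\mathbf z)$ belong to chain $j$. It reaches $(I,v)$, and hence every pattern of the $j$-th rich set. By convexity and (3.6), it contains a $g$ with $\|g-h_j\|\le3\epsilon$. From (3.1),
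$$\mathcal E_{\mathbf z}(f_\rho)-\mathcal E_{\mathbf z}(g)\ge\frac{u\sigma}{24}-12\sigma\epsilon-2(4u+3\epsilon)^2>\frac{u\sigma}{100},$$
whereas
$$\mathcal E_{\mathbf z}(f_\rho)-\mathcal E_{\mathbf z}(f_{\mathbf z})\le4\sigma\epsilon=\frac{u\sigma}{250}.$$
This contradicts the minimality of $f_{\mathbf z}$. Hence $\|f_{\mathbf z}-f_\rho\|>\epsilon$ with probability at least $1/2$. □

**Remark 3.7** In Theorems 3.4 and 3.6, the measure $\rho$ is chosen from the chains alone. The bounds therefore remain valid when $\mathcal H(\mathbf z)$ is selected by an oracle that knows $\rho$.

## 4 Estimates for $f_\rho$

### 4.1 Estimates based on convex hulls of nets

Least squares over a large convex prior can be suboptimal [4]. We use instead the convex hull of a net. The proof combines Maurey's sampling argument [19] with repeated rounding of midpoints. Convex hulls with few vertices and small entropy were studied in Hilbert space by Milman and Szarek [18].

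**Theorem 4.1** *Let $K_1,\dots,K_N$ be convex subsets of the unit ball of $C(X)$. Let $\mathcal N_i\subset K_i$ be uniform $\epsilon$-nets with $\sum_i\#\mathcal N_i\le e^H$, where $H\ge1$. Let $f_{\mathbf z}$ minimize $\mathcal E_{\mathbf z}$ over $\bigcup_i\operatorname{conv}\mathcal N_i$. If $f_\rho$ is within uniform distance $\epsilon$ of an element of some $K_i$, then*
$$E\|f_{\mathbf z}-f_\rho\|^2\le C(\epsilon^2\ln^2m+H/m),$$
*with $C$ absolute.*

**Proof:** For every pair $\phi,\phi'$ in the same net, write $(\phi+\phi')/2=\phi''+\xi$, with $\phi''$ in that net and $\|\xi\|_C\le\epsilon$. Let $\mathcal R$ be the set of these remainders, so that $\#\mathcal R\le e^{2H}$. By induction on $J$, every average of $2^J$ elements of $\mathcal N_i$ has the form
$$\phi+h,\qquad\phi\in\mathcal N_i,\quad h\in J\operatorname{conv}\mathcal R.\tag{4.1}$$

Take $J=\lceil2\log_2m\rceil$. Given $g\in\operatorname{conv}\mathcal N_i$, draw $2^J$ elements independently according to its convex weights. The variance of their average at any point is at most $m^{-2}$. Hence some average $\bar g$ satisfies
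$$\|g-\bar g\|^2+\|g-\bar g\|_m^2\le2/m^2.\tag{4.2}$$

Write $\nu(F)=\int F\,d\rho-\frac1m\sum_iF(x_i,y_i)$ and $\ell_g=(g-y)^2-(f_\rho-y)^2$. Then
$$\|g-f_\rho\|^2=\mathcal E_{\mathbf z}(g)-\mathcal E_{\mathbf z}(f_\rho)+\nu(\ell_g).\tag{4.3}$$
With $\phi$ ranging over all the nets and $\xi$ over $\mathcal R$, put
$$Z_1=\max_\phi\Big(\nu(\ell_\phi)-\tfrac14\|\phi-f_\rho\|^2\Big)_+,\qquad Z_2=\max_{\phi,\xi}\big|\nu\big(\xi(\phi-y)\big)\big| .$$
We have $|\ell_\phi|\le4$ and $\int\ell_\phi^2\,d\rho\le16\|\phi-f_\rho\|^2$. Bernstein's inequality and a union bound give $EZ_1\le CH/m$. Hoeffding's inequality gives $EZ_2\le C\epsilon\sqrt{H/m}$.

Now $\ell_{\phi+h}=\ell_\phi+2h(\phi-y)+h^2$. For a function of the form (4.1), therefore,
$$\nu(\ell_{\phi+h})\le\tfrac14\|\phi-f_\rho\|^2+Z_1+2JZ_2+J^2\epsilon^2 .$$
Using (4.2) and $\|h\|_C\le J\epsilon$, we obtain for every $g$ in the union of the hulls
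$$\nu(\ell_g)\le\tfrac12\|g-f_\rho\|^2+Z_1+2JZ_2+C(J^2\epsilon^2+1/m).$$

Insert this in (4.3) with $g=f_{\mathbf z}$. Let $\phi_0$ be a fixed net point within $2\epsilon$ of $f_\rho$. Then $\mathcal E_{\mathbf z}(f_{\mathbf z})\le\mathcal E_{\mathbf z}(\phi_0)$ and $E\big(\mathcal E_{\mathbf z}(\phi_0)-\mathcal E_{\mathbf z}(f_\rho)\big)\le4\epsilon^2$. Taking expectations completes the proof. □

### 4.2 The main result

**Theorem 4.2** *Let $\Theta$ be a symmetric prior that contains $0$ and is bounded in $\mathrm{Lip}\,\alpha$ for some $0<\alpha\le1$. Let $K=\operatorname{conv}\Theta$.*

*(i) If the elements of $\Theta$ have a common zero, then*
$$c\,(\ln m)^{-3/2}e_m(K)\le p_m(\Theta)\le C(\ln m)\,e_m(K).$$
*The constants depend only on $d$, $\alpha$ and the Lipschitz bound.*

*(ii) Suppose that $\Theta=\Theta_1\cup\Theta_2$ as in Theorem 3.4, and that the two numbers $\eta_m(\operatorname{conv}\Theta_i)$ are comparable uniformly in $m$. Then, with constants depending on $\Theta$,*
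$$c\,(\ln m)^{-2}e_m(K)\le c_m(\Theta,1)\le C(\ln m)\,e_m(K).$$

*In both cases, the upper bound is attained by least squares over one convex polytope.*

**Proof:** Put $\eta=\eta_m(K)$. If $\eta<m^{-1/2}$, then $\kappa_1(K)\le\eta$, and the hypothesis space $\{0\}$ has error at most $\eta$. Otherwise apply Theorem 4.1 to the net of Lemma 2.2. Together with Lemma 2.1, this gives
$$c\eta\le e_m(K)\le p_m(K)\le C\eta\ln m.\tag{4.4}$$
Both upper bounds follow. The lower bound in (i) follows from (4.4) and Theorem 3.3.

For (ii), consider any set on which $K$ interpolates a nondegenerate cube. At least half of its points lie in the region where one of the $\Theta_i$ does not vanish. On that region, $K$ and $\operatorname{conv}\Theta_i$ have the same restrictions. Hence
$$\eta\le\sqrt2\max_i\eta_m(\operatorname{conv}\Theta_i).$$
Since $\Theta_i\ne\{0\}$, we also have $\eta_m(\operatorname{conv}\Theta_i)\ge cm^{-1/2}$. Now apply Theorem 3.4 and (4.4). □

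### 4.3 Estimates for Besov classes

**Theorem 4.3** *Let $\Theta$ be a ball of $B^s_q(L_p(X))$ as in §2.2, with $0<p<1$, $s>d/p$ and $0<q\le\infty$. Define $r,r'$ by (1.3), and put*
$$\beta=\frac{r-r'}{2r'+1},\qquad\gamma_{m,N}=m^{-\frac r{2r+1}}+m^{-\frac{r'}{2r'+1}}(\ln2N)^{-\beta}.$$
*Then, with constants depending only on $\Theta$,*
$$c\,\gamma_{m,N}\le c_m(\Theta,N)\le C(\ln m)^{1+2\beta}\gamma_{m,N},\qquad m\ge2,\quad N\ge1 .$$

**Proof:** The bound $e_m(\Theta)\ge cm^{-r/(2r+1)}$ is known [9, §3.2.1]. We may therefore assume that $m$ is large. For $1\le k\le m^{1/(2r+1)}$, put
$$n_k=\big(mk^{-2(r-r')}\big)^{1/(2r'+1)}.$$
Then $k\le n_k\le m^{1/3}$, and
$$n_k^{-r'}k^{r'-r}=\sqrt{n_k/m}=m^{-\frac{r'}{2r'+1}}k^{-\beta}.\tag{4.5}$$
At $k=m^{1/(2r+1)}$, this quantity equals $m^{-r/(2r+1)}$.

*Lower bound.* Let $k=\lceil2000\ln(2N)\rceil$. If $k>m^{1/(2r+1)}$, the bound for $e_m(\Theta)$ suffices. Otherwise put $B=32\lceil n_k/k\rceil$ and $n=kB$. Then $32n_k\le n\le64n_k$, so $m\ge3nB\ln(8n)$ for large $m$.

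Choose $n$ disjointly supported wavelets as in §2.2. Let $P$ contain, for each of them, a point where its absolute value is $1$. By (2.1), a combination of $k$ of them with coefficients $\pm t$ lies in $\Theta$ provided that $t\le cn^{-r+1/p}k^{-1/p}$. Equivalently, $t/B\le cn^{-r'}k^{r'-r}$. By (4.5), Theorem 3.6 applies with $u=c\sqrt{n_k/m}$ and gives the second term of $\gamma_{m,N}$.

*Upper bound.* For $f\in\Theta$ we have $\|a_j\|_{\ell_p}\le A_j:=C2^{-j(s-d/p)}$. Truncating the expansion at a suitable level $J\le C\ln m$ changes $f$ by at most $1/m$ and leaves at most $m^C$ coefficients.

At each level, mark the $k-1$ largest coefficients, or all of them if there are fewer. The unmarked ones are at most $A_jk^{-1/p}$ in size. Their $\ell_1$ norm is consequently at most $A_jk^{1-1/p}$.

For each possible marked set $\Gamma$, let $K_\Gamma$ consist of the truncated expansions such that:

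- the uniform norm is at most $1$;
- the coefficients at level $j$ are bounded by $A_j$;
- the coefficients at level $j$ outside $\Gamma$ have $\ell_1$ norm at most $A_jk^{1-1/p}$.

These sets are convex, and there are at most $\exp(C(k-1)\ln^2m)$ of them. Take the largest integer $k\le m^{1/(2r+1)}$ for which this bound does not exceed $N$. Then
$$k\ge c\min\{m^{1/(2r+1)},\ \ln(2N)/\ln^2m\}.\tag{4.6}$$

Put $n=\lceil n_k\rceil$. To approximate an element of $K_\Gamma$, keep its marked coefficients, all levels with $2^{jd}\le n$, and the $n$ largest remaining coefficients at each higher level. By bounded overlap, the uniform error is at most
$$C\sum_{2^{jd}>n}\frac{A_jk^{1-1/p}}n\le Cn^{-r'}k^{r'-r}\le C\sqrt{n/m}.$$
We have kept at most $Cn\ln m$ coefficients. Rounding them to multiples of $1/m$ shows that $K_\Gamma$ contains a $C\sqrt{n/m}$-net of logarithmic size $Cn\ln^2m$.

Since $k\le n$, Theorem 4.1 applies with $H\le Cn\ln^2m$ and gives the error $C(\ln m)\sqrt{n/m}$. Its estimator selects among at most $N$ convex sets. Now use (4.5) and (4.6). □

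### 4.4 Universal estimators

Let $\mathcal L_1\subset\mathcal L_2\subset\cdots$ be subspaces of $C(X)$ with $\dim\mathcal L_n\le n$. Put
$$\mathcal A^r=\{f\in C(X):\ \|f\|_C\le1/4,\ \ \operatorname{dist}(f,\mathcal L_n)_C\le n^{-r}/4\ \text{ for all }n\}.$$
A penalty on the dimension attains the rate $m^{-r/(2r+1)}$ in expectation, up to logarithms, for all $r>0$ [9, Theorem 4.12]. For convex penalties there is a threshold. The positive half of the next theorem follows the usual argument for $\ell_1$ oracle inequalities (see [17]), and is included to show that the threshold is exact.

**Theorem 4.4** *(i) For each $m$ there is one convex penalty whose error on $\mathcal A^r$ is at most $C_rm^{-r/(2r+1)}$ for every $0<r<1/2$, and at most $Cm^{-1/4}\sqrt{\ln m}$ for $r=1/2$.*

*(ii) Let $\mathcal L_n$ be spanned by the first $n$ wavelets, ordered by level, and let $r>1/2$. Suppose that a sequence of estimators (1.1) has error at most $Cm^{-r/(2r+1)}(\ln m)^\nu$ on $\mathcal A^r$, where $\nu\ge0$. Then, for some $\nu'$ and all large $m$, its error on $\{0\}$ is at least $m^{-r/(2r+1)}(\ln m)^{-\nu'}$. In particular, it is not semi-optimal on any class of higher order.*

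**Proof:** (i) Define
$$|g|_*=\inf\Big\{\sum_j2^{j/2}\|g_j\|_C:\ g=\sum_{1\le 2^j\le m}g_j,\ \ g_j\in\mathcal L_{2^j}\Big\}.$$
Let $\Phi(g)=A|g|_*/\sqrt m$ if $\|g\|_C\le1$, and $\Phi(g)=\infty$ otherwise. The absolute constant $A$ is chosen below.

Fix $x_1,\dots,x_m$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^m$ onto the restrictions of $\mathcal L_{2^j}$, and let $\varepsilon$ be a vector of independent fair signs. The squared Euclidean norm $|\Pi_j\varepsilon|^2$ has mean at most $2^j$ and variance at most $2^{j+1}$. Hence $E\max_j2^{-j}|\Pi_j\varepsilon|^2\le6$, and
$$E\sup_{|g|_*\le1}\frac1m\sum_i\varepsilon_ig(x_i)\le\sqrt{6/m}.$$

Put $\mathcal E(g)=\int(g-y)^2d\rho$. By symmetrization and contraction [5], for $T\ge1$ the supremum of $|\mathcal E-\mathcal E_{\mathbf z}|$ over $\{|g|_*\le T,\ \|g\|_C\le1\}$ has mean at most $CT/\sqrt m$. By bounded differences, it exceeds its mean by $4\sqrt{(T+\lambda)/m}$ with probability at most $e^{-2(T+\lambda)}$.

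Sum over the integers $T\ge1$. For a suitable $A$ and every $\lambda>0$, with probability at least $1-e^{-2\lambda}$,
$$|\mathcal E(g)-\mathcal E_{\mathbf z}(g)|\le\Phi(g)+A(1+\sqrt\lambda)/\sqrt m\qquad\text{for all }g .$$
Combining this with (1.1) and integrating the tail gives
$$E\|f_{\mathbf z}-f_\rho\|^2\le\inf_g\{\|g-f_\rho\|^2+2\Phi(g)\}+C/\sqrt m .$$

For $f_\rho\in\mathcal A^r$, let $g$ be a best uniform approximation from $\mathcal L_{2^l}$, where $2^l\le m^{1/(2r+1)}<2^{l+1}$. Then $\|g\|_C\le1/2$. Telescoping the best approximations gives
$$|g|_*\le C\sum_{j\le l}2^{j(1/2-r)}.$$
Both bounds in (i) follow.

(ii) Let $K$ consist of the elements of $\mathcal A^r$ that vanish at the origin. This prior is convex and symmetric. Combinations of the $n$ disjointly supported wavelets of §2.2 lie in $\mathcal L_{\lceil Cn\rceil}$, so $\kappa_n(K)>cn^{-r}$.

Apply Theorem 3.3 with
$$n=\lfloor m^{1/(2r+1)}(\ln m)^{-\gamma}\rfloor,\qquad t=cn^{-r},\qquad\gamma(r-1/2)>2\nu+1 .$$
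For large $m$ we have $\theta=\sqrt{n/m}$ and
$$t\theta\ge c\,m^{-2r/(2r+1)}(\ln m)^{\gamma(r-1/2)}.$$
The hypothesis of (3.5) therefore holds, and the error on $\{0\}$ is at least $c\sqrt{n/(m\ln m)}$. □

## 5 Scope of the results

The lower bounds concern penalties and chains fixed before the sample is drawn. They do not apply to a penalty whose shape is built from $x_1,\dots,x_m$, and they are not lower bounds on computation time. They use finitely supported marginals, which the distribution-free model permits. We make no claim for marginals with densities bounded above and below.

The Hölder assumption enters only through Lemma 2.2, so the results of §3 hold without it. We have not determined whether it can be dropped from the upper bound in Theorem 4.2, or what the exact powers of $\ln m$ are.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, *Scale-sensitive dimensions, uniform convergence, and learnability*, J. ACM **44** (1997).

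[2] M. Anthony and P. Bartlett, *Neural Network Learning: Theoretical Foundations*, Cambridge University Press, 1999.

[3] P. Bellec, *The noise barrier and the large signal bias of the Lasso and other convex estimators*, arXiv:1804.01230.

[4] L. Birgé and P. Massart, *Rates of convergence for minimum contrast estimators*, Probab. Theory Related Fields **97** (1993).

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, arXiv:1903.10603.

[7] S. Chatterjee, *A new perspective on least squares under convex constraint*, Ann. Statist. **42** (2014).

[8] F. Cucker and S. Smale, *On the mathematical foundations of learning*, Bull. Amer. Math. Soc. **39** (2002).

[9] R. DeVore, G. Kerkyacharian, D. Picard and V. Temlyakov, *Mathematical methods for supervised learning*, preprint, 2005.

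[10] D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard, *Wavelet shrinkage: asymptopia?*, J. Roy. Statist. Soc. Ser. B **57** (1995).

[11] D. Donoho, R. Liu and B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist. **18** (1990).

[12] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. USA **39** (1953).

[13] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, *Rectangles are nonnegative juntas*, SIAM J. Comput. **45** (2016).

[14] S. Hayakawa and T. Suzuki, *On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces*, Neural Networks **123** (2020).

[15] G. Kur, E. Putterman and A. Rakhlin, *On the variance, admissibility, and stability of empirical risk minimization*, arXiv:2305.18508.

[16] G. Lecué and S. Mendelson, *Aggregation via empirical risk minimization*, Probab. Theory Related Fields **145** (2009).

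[17] P. Massart and C. Meynet, *The Lasso as an $\ell_1$-ball model selection procedure*, Electron. J. Stat. **5** (2011).

[18] V. Milman and S. Szarek, *A geometric lemma and duality of entropy numbers*, Lecture Notes in Math. **1745**, Springer, 2000.

[19] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique.

[20] S. Smale and D.-X. Zhou, *Estimating the approximation error in learning theory*, Anal. Appl. **1** (2003).

[21] A. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[22] Y. Zhang, M. Wainwright and M. Jordan, *Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators*, Electron. J. Stat. **11** (2017).
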